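\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}_n}

\title{\LARGE \bf Incremental Passivity, $\delta$-Passivity, and the Regret of\\ Lipschitz Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct projection dynamics is incrementally passive, is $\delta$-passive, and has finite regret, but its vector field is discontinuous. We ask how much of this survives without the discontinuity. Time is continuous, payoffs lie in $[0,1]^n$, and the current payoff acts only on the velocity of the strategy. We first prove that an incrementally passive learner of any order, whose payoff-to-velocity map changes at a bounded rate, has worst-case regret $\Omega((T/\log^2T)^{1/3})$. The exponent is optimal: for fixed $n$, a first-order model tuned to the horizon attains $O(T^{1/3})$. For Lipschitz models on a compact state space, a bounded incremental storage function forces linear regret. So does $\delta$-passivity, if the model forgets its initial state under constant payoffs. We then show that $\delta$-passivity alone is no obstruction. We construct a Lipschitz higher-order variant of target projection dynamics that is $\delta$-passive and Nash stationary whenever its initial gains are positive. From a uniform initial state, its regret is at most $3+2\log n$ at all times.
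\end{abstract}

\section{INTRODUCTION}
In discrete time, an online learner facing arbitrary bounded payoffs must accept regret of order $\sqrt T$ \cite{cbl}. In continuous time this cost disappears, and replicator dynamics (RD) and its regularized relatives keep their regret below a constant \cite{kwon}. Cheung and Piliouras explained this finite regret as a passivity property of the map from payoffs to strategies \cite{cheung}.

Other passivity notions govern learning in games. Fox and Shamma used $\delta$-passivity to prove stability in contractive games and their dynamic extensions \cite{fox}, and Gao and Pavel used equilibrium-independent (EI) passivity for a similar purpose \cite{gao}. Abdelraouf, Piliouras, and Shamma \cite{aps} organized these notions into a classification in which incremental passivity implies the other two.

The familiar Lipschitz models fall on two sides of that classification. RD has finite regret but is not $\delta$-passive \cite{park}. The BNN, Smith, logit, and target projection (TP) dynamics are $\delta$-passive, and simulations in \cite{aps} show their regret growing. Direct projection (DP) dynamics has both properties and is even incrementally passive, because the normal cone of the simplex is monotone. However, DP is discontinuous: its velocity jumps when the strategy reaches the boundary. The authors of \cite{aps} close by proposing to design higher-order variants of the standard evolutionary models that gain finite regret and keep their convergence properties.

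Later work has studied the rewards, convergence, and stabilization limits of higher-order RD \cite{dominance,ags1,ags2}. Counterclockwise dissipativity treats RD and the $\delta$-passive rules together in potential games and their dynamic extensions \cite{ccw,jeng}. To our knowledge, this literature contains no regret lower bound for a whole passivity class, and no Lipschitz model that is $\delta$-passive with finite regret. Regret lower bounds under movement constraints are known in discrete time \cite{wang}. The situation here is different, since regularity alone (RD) and incremental passivity alone (DP) each permit finite regret.

For payoffs in $[0,1]^n$ and learners without direct feedthrough, our contributions are the following.
\begin{itemize}
\item An incrementally passive learner whose payoff-to-velocity map changes at a bounded rate has regret $\Omega((T/\log^2T)^{1/3})$, whatever its memory. For fixed $n$ and a known horizon, this is tight up to the logarithm (Section \ref{sec:inc}).
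\item A Lipschitz model on a compact state space with a bounded incremental storage function has linear regret (Section \ref{sec:inc}).
\item The same is true if such a model is $\delta$-passive and forgets its initial state under constant payoffs. This covers BNN, Smith, logit, and TP (Section \ref{sec:forget}).
\item TP with one adaptive gain per action can be Lipschitz, $\delta$-passive, and of finite regret at once. From positive initial gains it converges in strictly contractive Lipschitz games. This carries out the proposal of \cite{aps} for TP (Sections \ref{sec:atp} and \ref{sec:class}).
\end{itemize}

\section{NOTATION}
Throughout, $n\ge2$, $P=[0,1]^n$, and $\Delta_n$ is the probability simplex, with vertices $e_1,\dots,e_n$. We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the Euclidean projection onto $\Delta_n$, and $[s]_+=\max(s,0)$. For signals, $\langle f,g\rangle_T=\int_0^Tf(t)^\top g(t)\,dt$.

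\section{Background}
\subsection{Learning Dynamics and Regret}
A \emph{learner} is a causal map from piecewise continuous payoffs $p:\R_+\to P$ to absolutely continuous strategies $x:\R_+\to\Delta_n$, with $x(0)$ fixed. Its worst-case regret is
\[
R^*(T)=\sup_{p(\cdot)}\ \max_{\bar x\in\Delta_n}\ \langle p,\bar x-x\rangle_T\ \ge0 .
\]
It has \emph{finite regret} if $\sup_TR^*(T)<\infty$, and \emph{linear regret} if $\liminf_{T\to\infty}R^*(T)/T>0$.

\begin{definition}[Lipschitz Model]
A Lipschitz model has a state $\zeta=(x,\xi)$ in a compact, forward invariant set $Z\subset\Delta_n\times\R^d$, $d\ge0$, and evolves by
\[
\dot x=\V(\zeta,p),\qquad \dot\xi=\mathcal G(\zeta,p),
\]
where $\V$ and $\mathcal G$ are Lipschitz on $Z\times P$.
\end{definition}

Each initial state defines a learner. RD, BNN, Smith, logit, and TP are Lipschitz models with $d=0$. Our main lower bound needs less structure.

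\begin{definition}[Regular Learner]
A learner is $L$-regular if for every input there are maps $v_t:P\to\R^n$, each determined by the payoffs on $[0,t)$, such that $\dot x(t)=v_t(p(t))$ almost everywhere and
\[
\|v_t(q)-v_s(q)\|\le L|t-s|\qquad\forall q\in P,\ s,t\ge0 .
\]
\end{definition}

A regular learner may be time-varying and infinite-dimensional. Every Lipschitz model is $L$-regular for some $L>0$, with $v_t=\V(\zeta(t),\cdot)$, because $\dot\zeta$ is bounded.

\subsection{Passivity}
We follow the definitions in \cite{aps}. A learner is:
\begin{itemize}
\item $\delta$-passive if $\langle\dot p,\dot x\rangle_T$ is bounded below over all $T$ and all $C^1$ payoffs;
\item EI-passive if, for each equilibrium pair $(p^*,x^*)$, the quantity $\langle p-p^*,x-x^*\rangle_T$ is bounded below over all $T$ and all payoffs;
\item incrementally passive if $\langle p-\tilde p,x-\tilde x\rangle_T\ge0$ for all $T$ and all input--output pairs $(p,x)$, $(\tilde p,\tilde x)$.
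\end{itemize}
An \emph{incremental storage function} of a model is a function $V_\Delta:Z\times Z\to\R_+$ whose increase over $[0,T]$, along any two trajectories, is at most $\langle p-\tilde p,x-\tilde x\rangle_T$. The $C^1$ storage functions of \cite{aps} are bounded on the compact set $Z\times Z$.

In a Lipschitz model, $x$ depends continuously on $p\in L^1[0,T]$ by Gr\"onwall's inequality. Hence restricting to $C^1$ payoffs, as in \cite{aps}, changes neither $R^*(T)$ nor any lower bound on $\langle p-\tilde p,x-\tilde x\rangle_T$.

\subsection{Population Games}
A strategy $x$ is a \emph{best response} to $p$ if it maximizes $p^\top x$ over $\Delta_n$. A model is \emph{Nash stationary} if $\dot x=0$ exactly when $x$ is a best response to $p$. A game $F:\Delta_n\to P$ is \emph{strictly contractive} if $(x-y)^\top(F(x)-F(y))<0$ for $x\ne y$. A continuous game of this kind has a unique Nash equilibrium, that is, a unique $x^*$ that is a best response to $F(x^*)$ \cite{hs}.

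\section{Incremental Passivity and Regret}\label{sec:inc}
In this section we show that a regular learner cannot be both incrementally passive and of finite regret. The bound also tolerates a shortage $B$ of incremental passivity.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\Lambda_0>0$ with the following property. Let $LT^2\ge\Lambda_0$ and $B\ge0$. If an $L$-regular learner satisfies
\begin{equation}\label{eq:short}
\langle p-\tilde p,x-\tilde x\rangle_T\ge-B
\end{equation}
for all pairs of payoffs, then
\[
R^*(T)+B\ \ge\ c\left(\frac{T}{L\log^2(LT^2)}\right)^{1/3}.
\]
\end{theorem}

The proof follows the instantaneous gain from payoff to velocity. Unbiased random payoffs force this gain to be large, by the random-sign argument behind the classical $\sqrt T$ bound \cite{cbl}. Strongly biased payoffs hold the strategy near a vertex, where a regular learner has little gain. The step that connects the two cases tests \eqref{eq:short} on two oscillations a quarter period apart. It shows that doubling the bias cannot reduce the gain by much.

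\begin{proof}
Write $R=R^*(T)$. For a scalar signal $u(t)\in[-1,1]$, use the payoffs $p_1=(1+u)/2$ and $p_i=(1-u)/2$ for $i\ge2$, and put $y=x_1$. The regrets with respect to $e_1$ and $e_2$ are $\int_0^Tu(1-y)$ and $-\int_0^Tuy$. Condition \eqref{eq:short} gives $\int_0^T(u-\tilde u)(y-\tilde y)\ge-B$.

\emph{Test payoffs.} Fix integers $N\ge1$ and $m\ge2$. Put $\ell=T/N$ and $\theta=1/(2m)$, and define $\tau,h>0$ by
\[
4\tau+h=\ell,\qquad h^2=4\theta\tau^2 .
\]
Then $h\le\tau$, so $h\ge(\ell/5)\sqrt{2/m}$. Let $w$ be the $4\tau$-periodic function equal to $1$ on $[0,2\tau)$ and to $-1$ on $[2\tau,4\tau)$. For each integer $k$, set
\[
\phi_k(s)=\begin{cases}w(s-k\tau),&0\le s<4\tau,\\ 1,&4\tau\le s<\ell,\end{cases}
\]
and $\Phi_k(s)=\int_0^s\phi_k$. We claim that
\begin{equation}\label{eq:area}
\int_0^\ell\phi_l\Phi_k=2\tau^2(\theta+l-k)\quad\text{if }|l-k|\le1 .
\end{equation}
On the four quarters of $[0,4\tau)$, the averages of $\Phi_0$ are $\frac\tau2(1,3,3,1)$. The values of $\phi_0$ are $(1,1,-1,-1)$, and those of $\phi_1$ and $-\phi_{-1}$ are $(-1,1,1,-1)$. So for $k=0$ this interval contributes $2\tau^2(l-k)$. The same holds for every $k$, because $w$ is periodic with mean zero. Since $\Phi_k(4\tau)=0$, the interval $[4\tau,\ell)$ contributes $h^2/2=2\tau^2\theta$. This proves \eqref{eq:area}.

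Let $\epsilon_0,\dots,\epsilon_{N-1}$ be independent uniform signs, and let $d_k(j\ell+s)=\epsilon_j\phi_k(s)$ for $0\le s<\ell$. Put $\mu_0=0$ and $\mu_k=2^{k+1-m}$ for $1\le k\le m$. The test payoffs are
\[
u_k=(\mu_k+d_k)/3,\qquad k=0,\dots,m .
\]
They take values in $[-1,1]$ and share the same signs. Let $y_k$ be the response to $u_k$, and define
\[
Y_k=\E\int_0^T(1-y_k)\in[0,T],\qquad M_{k,l}=\E\int_0^Ty_kd_l .
\]

\emph{The gain.} Fix $k$ and a block $j$. Let $b_{k,j}\pm g_{k,j}$ be the first component of $v_{j\ell}$, along the input $u_k$, evaluated at the payoffs with $u=(\mu_k\pm1)/3$. By regularity, for $0\le s<\ell$,
\[
\bigl|y_k(j\ell+s)-y_k(j\ell)-b_{k,j}s-\epsilon_jg_{k,j}\Phi_k(s)\bigr|\le Ls^2/2 .
\]
By causality, $y_k(j\ell)$, $b_{k,j}$, and $g_{k,j}$ are independent of $\epsilon_j$. Multiply the expression inside the absolute value by $\epsilon_j\phi_l(s)$, integrate, take expectations, and sum over $j$. With
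\[
\alpha_k=2\tau^2\sum_j\E g_{k,j},\qquad \Gamma=LT\ell^2/6,
\]
equation \eqref{eq:area} yields
\begin{equation}\label{eq:gain}
|M_{k,l}-(\theta+l-k)\alpha_k|\le\Gamma\quad\text{if }|l-k|\le1 .
\end{equation}

\emph{Consequences of the regret bound.} Since $\E d_k=0$, the expected regret under $u_k$ with respect to $e_1$ is $(\mu_kY_k-M_{k,k})/3$. Hence
\begin{equation}\label{eq:bias}
\mu_kY_k\le3R+\theta\alpha_k+\Gamma .
\end{equation}
Since $u_m\ge1/3$, we also have $Y_m\le3R$. Moreover, $M_{m,m+1}=-\E\int_0^T(1-y_m)d_{m+1}\le Y_m$, so
\begin{equation}\label{eq:top}
(1+\theta)\alpha_m\le3R+\Gamma .
\end{equation}
Under $u_0$, the larger of the two regrets is $[\int_0^Tu_0]_+-\int_0^Tu_0y_0$, and $\int_0^Tu_0=hS/3$ with $S=\sum_j\epsilon_j$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{N/3}$. As $\E[S]_+=\E|S|/2$, we obtain
\begin{equation}\label{eq:bottom}
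\frac{T}{13\sqrt{mN}}\le h\,\E[S]_+\le3R+\theta\alpha_0+\Gamma .
\end{equation}

\emph{Consequence of incremental passivity.} For $0\le k<m$, apply \eqref{eq:short} to $u_{k+1}$ and $u_k$ and take expectations:
\begin{align*}
-3B\le{}&(\mu_{k+1}-\mu_k)(Y_k-Y_{k+1})\\
&+(M_{k+1,k+1}-M_{k+1,k})-(M_{k,k+1}-M_{k,k}).
\end{align*}
By \eqref{eq:gain}, the last two brackets are within $2\Gamma$ of $\alpha_{k+1}$ and $\alpha_k$, respectively. Therefore
\begin{equation}\label{eq:chain}
\alpha_k\le\alpha_{k+1}+(\mu_{k+1}-\mu_k)Y_k+3B+4\Gamma .
\end{equation}
Put $K=3R+3B+5\Gamma$. For $1\le k<m$ we have $\mu_{k+1}-\mu_k=\mu_k$, so \eqref{eq:bias} and \eqref{eq:chain} give $(1-\theta)\alpha_k\le\alpha_{k+1}+K$. By \eqref{eq:top}, $\alpha_m\le K$. Backward induction gives
\[
\alpha_1\le mK(1-\theta)^{-(m-1)}\le2mK .
\]
Now \eqref{eq:chain} with $k=0$ gives $\alpha_0\le(2m+1)K+2^{2-m}T$, and thus $\theta\alpha_0\le\frac54K+2^{-m}T$. Substituting into \eqref{eq:bottom} and writing $\Lambda=LT^2$, we find
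\[
\frac{7(R+B)}{T}\ge\frac1{13\sqrt{mN}}-\frac{2\Lambda}{N^2}-2^{-m}.
\]

\emph{Choice of parameters.} Take $m=\lceil\log_2\Lambda\rceil$ and $N=\lceil(78\Lambda\sqrt m)^{2/3}\rceil$, so that $\sqrt{mN}=O(\Lambda^{1/3}\log^{2/3}\Lambda)$. For large $\Lambda$, each subtracted term is at most $1/(39\sqrt{mN})$. Hence $R+B\ge T/(273\sqrt{mN})$. Since $T/\Lambda^{1/3}=(T/L)^{1/3}$, the theorem follows.
\end{proof}

The exponent $1/3$ is attained by the Yosida approximation \cite{brezis} of DP, shrunk to fit inside the simplex.

\begin{theorem}\label{thm:upper}
For all $L,T>0$ there is a first-order Lipschitz model that is $L$-regular, is incrementally passive, and has $R^*(T)\le(n^2T/L)^{1/3}$ from the uniform strategy.
\end{theorem}

\begin{proof}
Put $\eta=(L/(n^2T))^{1/3}$, $\kappa=L/(\eta\sqrt n)$, and $\rho=\eta\sqrt n/(2\kappa)=n\eta^2/(2L)$. Let $Q$ be the orthogonal projection onto $\one^\perp$, so that $\|Qp\|\le\sqrt n/2$ on $P$. Consider
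\[
\dot z=\eta Qp-\kappa(z-\Pi z),\qquad x=\frac{z+\rho\one}{1+n\rho},
\]
with $z(0)=\one/n$. Then $\one^\top z=1$ at all times. The distance $D=\|z-\Pi z\|$ satisfies $\frac{d}{dt}\frac12D^2\le\kappa D(\rho-D)$. So the compact set $\{\one^\top z=1,\ D\le\rho\}$ is invariant. On it, $x\in\Delta_n$ and $\|\dot z\|\le\eta\sqrt n$.

The map $I-\Pi$ is nonexpansive, so the model is regular with constant $\kappa\eta\sqrt n=L$. This map is also monotone, so any two trajectories satisfy
\[
\frac{d}{dt}\frac{\|z-\tilde z\|^2}{2\eta}\le(p-\tilde p)^\top(z-\tilde z).
\]
As $z-\tilde z=(1+n\rho)(x-\tilde x)$, the model is incrementally passive. Taking $\tilde p=0$ and $\tilde z\equiv\bar x\in\Delta_n$ gives $\langle p,\bar x-z\rangle_T\le1/(2\eta)$. Finally, $p^\top(z-x)=\rho\,p^\top(nx-\one)\le n\rho$. Hence
\[
R^*(T)\le\frac1{2\eta}+n\rho T=(n^2T/L)^{1/3}.\qedhere
\]
\end{proof}

The parameters above depend on $T$. The next theorem shows that no single Lipschitz model that is incrementally passive in the state-space sense of \cite{aps} has sublinear regret.

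\begin{theorem}\label{thm:linear}
A Lipschitz model with a bounded incremental storage function has linear regret from every initial state.
\end{theorem}

\begin{proof}
Let $V_\Delta\le B$. Then \eqref{eq:short} holds for all $T$ and any two trajectories, even from different initial states. Suppose that $\liminf R^*(T)/T=0$ from some initial state. Fix an action $i$, a horizon $T$, and $\varepsilon\in(0,1)$.

Under the constant payoff $\varepsilon e_i$, regret with respect to $e_i$ accrues at rate $\varepsilon(1-\tilde x_i)$. So there is a time window of length $T$ on which $\int(1-\tilde x_i)\le\varepsilon$. By time invariance, we may regard this piece as a trajectory on $[0,T]$. Every trajectory $(p,x)$ then satisfies
\begin{align*}
\langle p,e_i-x\rangle_T={}&\langle p,e_i-\tilde x\rangle_T-\langle p-\varepsilon e_i,x-\tilde x\rangle_T\\
&+\varepsilon\langle e_i,\tilde x-x\rangle_T\ \le\ \varepsilon+B+\varepsilon T .
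\end{align*}
Letting $\varepsilon\to0$ gives $R^*(T)\le B$ for all $T$, which contradicts Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
Direct feedthrough must be excluded in these bounds. Consider $\dot z=x-z$ with output $x=\Pi(z+p)$. The vector $z+p-x$ is normal to $\Delta_n$ at $x$, so
\[
(p-\tilde p)^\top(x-\tilde x)\ge(\dot z-\dot{\tilde z})^\top(x-\tilde x)\ge\tfrac{d}{dt}\tfrac12\|z-\tilde z\|^2 .
\]
This system is incrementally passive. Taking $\tilde p=0$ and $\tilde z\equiv\bar x$ shows that it has finite regret. It achieves this by seeing the current payoff before choosing its strategy.
\end{remark}

\section{$\delta$-Passivity and Forgetting}\label{sec:forget}
We now weaken incremental passivity to $\delta$-passivity. Call a payoff vector \emph{generic} if it lies in the interior of $P$ and has a unique largest entry.

\begin{definition}[Forgetful Model]
A Lipschitz model is forgetful if, for each generic $p$, all trajectories under the constant payoff $p$ converge to a single state $\zeta^p$.
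\end{definition}

BNN, Smith, and TP are forgetful, since under a constant payoff they increase $p^\top x$ strictly except at the best response. Logit is forgetful, since it is then a stable affine system. The next theorem therefore proves that these four models have linear regret, as the simulations in \cite{aps} indicate. It also rules out every $\delta$-passive, forgetful higher-order variant. Its second step is related to the proof in \cite{park} that RD is not $\delta$-passive.

\begin{theorem}\label{thm:forget}
If a forgetful Lipschitz model is $\delta$-passive from an initial state, then it has linear regret from that state.
\end{theorem}

\begin{proof}
Assume that the regret is not linear. We show that the model is not $\delta$-passive. Let $p$ be generic with best action $i$. The state $\zeta^p$ is an equilibrium under $p$. Its strategy is $e_i$, since otherwise the constant payoff $p$ would give linear regret. By compactness and continuous dependence, holding $p$ brings every state into any given neighborhood of $\zeta^p$ within a uniformly bounded time.

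\emph{Step 1: $\V(\zeta^p,q)=0$ for all $q\in P$.} Suppose not. Since $\V(\zeta^p,q)$ points into $\Delta_n$ from $e_i$, we have $b:=-\V_i(\zeta^p,q)>0$. Starting at $\zeta^p$, apply $q$ for a short time $\varepsilon$ and then return to $p$.

During the pulse, $x=e_i+O(\varepsilon)$, so the regret with respect to $e_i$ is $O(\varepsilon^2)$ in absolute value. At its end, $1-x_i=b\varepsilon+O(\varepsilon^2)$. For the next unit of time, Gr\"onwall's inequality keeps the state within $O(\varepsilon)$ of the equilibrium, so $\|\dot x\|=O(\varepsilon)$. Hence $1-x_i\ge b\varepsilon/2$ for a time $t_0>0$ that does not depend on $\varepsilon$. If $\gamma$ is the gap between the two largest entries of $p$, the total regret of this maneuver is at least $\gamma bt_0\varepsilon/2-O(\varepsilon^2)$.

Fix $\varepsilon$ so that this is positive. By continuity, the maneuver produces a fixed positive regret from every state near $\zeta^p$. Holding $p$ returns the state to that neighborhood in bounded time and adds nonnegative regret. Repetition gives linear regret, a contradiction.

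\emph{Step 2: a cycle with negative supply.} By a \emph{switch} from $p$ to $p'$ we mean a monotone $C^1$ passage along the segment between them, of duration $\varepsilon$ and with zero derivative at both ends. A switch started at $\zeta$ moves the state by $O(\varepsilon)$. It contributes $J(\zeta;p,p')+O(\varepsilon)$ to $\int\dot p^\top\dot x$, where
\[
J(\zeta;p,p')=\int_0^1(p'-p)^\top\V(\zeta,p+s(p'-p))\,ds .
\]
The function $J$ is continuous in $\zeta$. By Step 1, it vanishes at $\zeta=\zeta^p$ for every generic $p$. Intervals of constant payoff contribute nothing.

Choose generic $p,p'$ with different best actions. Under $p'$, the strategy started from $\zeta^p$ moves toward another vertex. So at some time $t_1$ the state is a point $\hat\zeta$ with $\hat v=\V(\hat\zeta,p')\ne0$. For a small $\kappa>0$, the vector $p''=p'-\kappa\hat v$ is generic and
\[
J_0:=J(\hat\zeta;p',p'')=-\kappa\|\hat v\|^2+O(\kappa^2)<0 .
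\]
Now repeat the following cycle:
\begin{enumerate}
\item hold $p$ until the state is within $\varepsilon$ of $\zeta^p$, then switch to $p'$;
\item hold $p'$ for time $t_1$, then switch to $p''$;
\item hold $p''$ until the state is within $\varepsilon$ of $\zeta^{p''}$, then switch to $p$.
\end{enumerate}
The three switches contribute $O(\varepsilon)$, $J_0+O(\varepsilon)$, and $O(\varepsilon)$, uniformly over the cycles. For small $\varepsilon$, each cycle contributes at most $J_0/2$. Hence $\langle\dot p,\dot x\rangle_T$ is not bounded below.
\end{proof}

\section{A $\delta$-Passive Model with Finite Regret}\label{sec:atp}
Theorem \ref{thm:forget} leaves room for models with persistent memory, and we now construct one. We start from TP, $\dot x=\Pi(x+p)-x$ \cite{tv}, and give each action $i$ its own gain $a_i$. The gain falls while $x_i$ brakes near the boundary, which weakens the pulses of Step 1 each time they are used. It recovers only while $x_i$ is growing and is large relative to $a_i$. Coordinatewise gains are familiar from AdaGrad \cite{adagrad}, and paying for a gain increase with previously dissipated energy is the idea behind energy tanks in robotics \cite{tank}. Here a single gain law has to satisfy two dissipation inequalities.

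The state space is the polytope
\[
Z=\{(x,a):x\in\Delta_n,\ x_i/2\le a_i\le1\ \ \forall i\}.
\]
Given $(x,a)\in Z$ and $p\in P$, let $\nu\in[0,1]$ solve
\begin{equation}\label{eq:nu}
\sum_{i=1}^n[x_i+a_i(p_i-\nu)]_+=1 .
\end{equation}
Define
\[
q_i=p_i-\nu,\qquad s_i=x_i/a_i,\qquad \lambda_i=[-q_i-s_i]_+,
\]
with $s_i=0$ if $a_i=0$. Thus $|q_i|\le1$ and $0\le s_i\le2$. The \emph{adaptive target projection} (ATP) dynamics is
\begin{equation}\label{eq:atp}
\begin{aligned}
\dot x_i&=[x_i+a_iq_i]_+-x_i=a_i(q_i+\lambda_i),\\
\dot a_i&=r_i-\lambda_ix_i,\qquad r_i=\tfrac12a_i[s_i^2-3]_+[q_i]_+ .
\end{aligned}
\end{equation}
With $a$ frozen at $\one$, the first line is TP.

\begin{proposition}\label{prop:lip}
ATP is a Lipschitz model on $Z$, and positive gains remain positive.
\end{proposition}

\begin{proof}
Let $G(\nu)$ be the left side of \eqref{eq:nu}. It is continuous with $G(0)\ge1\ge G(1)$, so a solution exists. Each term is at most $3a_i$. Hence, at a solution, the gains of the positive terms sum to at least $1/3$.

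Let $\nu\le\nu'$ be solutions for the data $(x,a,p)$ and $(x',a',p')$, and let $\tilde G$ be the function for the primed data. The preceding observation gives $\tilde G(\nu)\ge1+(\nu'-\nu)/3$. Therefore
\begin{align*}
(\nu'-\nu)/3&\le\tilde G(\nu)-G(\nu)\\
&\le\|x-x'\|_1+\|a-a'\|_1+\|p-p'\|_1 .
\end{align*}
So $\nu$ is unique and Lipschitz in the data, and so are $q$ and $\dot x$.

Next, $\dot a_i=a_i\psi(s_i,q_i)$, where $\psi$ is bounded and Lipschitz on $[0,2]\times[-1,1]$. Since
\[
a_i'|s_i-s_i'|\le|x_i-x_i'|+2|a_i-a_i'|,
\]
the function $\dot a_i$ is Lipschitz on $Z\times P$, including where $a_i=0$. Boundedness of $\psi$ also keeps positive gains positive.

For invariance it suffices to check the faces of $Z$. By \eqref{eq:nu}, $\sum_i\dot x_i=0$. If $x_i=0$, then $\dot x_i\ge0$. If $a_i=1$, then $s_i\le1$ and $\dot a_i\le0$. If $x_i=2a_i$, then $2\dot a_i-\dot x_i=a_i([q_i]_+-q_i)\ge0$.
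\end{proof}

\begin{theorem}\label{thm:atp}
On the invariant set $\{(x,a)\in Z:a_i>0\ \forall i\}$, with payoffs in $P$, ATP has the following properties.
\begin{enumerate}
\item It has finite regret. If $x(0)=a(0)=\one/n$, then $R^*(T)\le3+2\log n$ for all $T$.
\item It is $\delta$-passive, with a nonnegative $C^1$ storage function.
\item It is Nash stationary, and $p^\top\dot x>0$ whenever $\dot x\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two facts: $\lambda_i>0$ implies $s_i<1$, and $r_i>0$ implies $s_i^2>3$.

\emph{Finite regret.} Define the nonnegative functions
\[
A_i=2-s_i-2\log a_i,\qquad C_i=\frac{x_i^2}{2a_i}+\frac{3a_i}2 .
\]
Since $\dot x_i/a_i=q_i+\lambda_i$ and $s_i(2-s_i)\le1$,
\begin{align*}
\dot A_i&=-(q_i+\lambda_i)-(2-s_i)\dot a_i/a_i\\
&=-q_i-\lambda_i\bigl(1-s_i(2-s_i)\bigr)-(2-s_i)r_i/a_i\le-q_i .
\end{align*}
By the two facts above,
\begin{align*}
\dot C_i&=x_i(q_i+\lambda_i)+\tfrac12(3-s_i^2)(r_i-\lambda_ix_i)\\
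&=x_iq_i-\tfrac12(s_i^2-3)r_i-\tfrac12(1-s_i^2)\lambda_ix_i\le x_iq_i .
\end{align*}
For $\bar x\in\Delta_n$, the storage function $V_{\bar x}=\sum_i(\bar x_iA_i+C_i)\ge0$ therefore satisfies
\begin{equation}\label{eq:storage}
\dot V_{\bar x}\le q^\top(x-\bar x)=p^\top(x-\bar x).
\end{equation}
So the regret with respect to $\bar x$ never exceeds the initial value of $V_{\bar x}$. At $x=a=\one/n$ we have $A_i=1+2\log n$ and $\sum_iC_i=2$.

\emph{$\delta$-passivity.} Consider
\[
W(x,a,p)=\max_{y\in\Delta_n}\Bigl\{p^\top(y-x)-\sum_i\frac{(y_i-x_i)^2}{2a_i}\Bigr\},
\]
which is nonnegative for $x\in\Delta_n$. This is a regularized gap function \cite{fukushima}. For $a=\one$ it is the storage function found for TP in \cite{aps}.

The point $y=x+\dot x$ lies in $\Delta_n$ and satisfies the optimality conditions $p_i-(y_i-x_i)/a_i=\nu-\lambda_i$, $\lambda_i\ge0$, and $\lambda_iy_i=0$. It is thus the unique maximizer. By Danskin's theorem, $W$ is $C^1$ for positive gains, with
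\[
\frac{\partial W}{\partial p_i}=\dot x_i,\quad
\frac{\partial W}{\partial x_i}=\lambda_i-\nu,\quad
\frac{\partial W}{\partial a_i}=\frac{(q_i+\lambda_i)^2}2 .
\]
We have $\sum_i\dot x_i=0$ and $\lambda_i\dot x_i=-\lambda_ix_i$. Also $|q_i+\lambda_i|=|\max(q_i,-s_i)|\le1$. Hence
\[
\dot W\le\dot p^\top\dot x-\sum_i\lambda_ix_i+\frac12\sum_ir_i .
\]
The storage function $V_\delta=W+\frac12\sum_i(1-a_i)\ge0$ then satisfies
\[
\dot V_\delta\le\dot p^\top\dot x-\frac12\sum_i\lambda_ix_i\le\dot p^\top\dot x .
\]
Since $V_\delta\le1+n/2$, the model is $\delta$-passive.

\emph{Nash stationarity.} The quadratic term in $W$ has zero gradient at $y=x$. So $y=x$ is the maximizer exactly when $x$ is a best response to $p$. Finally, $W\ge0$ gives $p^\top\dot x\ge\sum_i\dot x_i^2/(2a_i)$.
\end{proof}

\begin{remark}
Since $x+\dot x\in\Delta_n$, we have $\|\dot x\|_1\le2$. The logarithmic dependence on $n$, which is the same as for RD, is therefore not obtained by running faster. Note also that $V_\delta$ is positive at rest points with $a\ne\one$. This is allowed by the definition in \cite{aps}, but results that need the storage to vanish at every rest point do not apply to $V_\delta$.
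\end{remark}

\section{Convergence and Classification}\label{sec:class}
ATP keeps the convergence of TP in strictly contractive games. The argument is that of \cite[Theorem 6]{aps}, completed by Barbalat's lemma.

\begin{proposition}
Let $F:\Delta_n\to P$ be Lipschitz and strictly contractive, with Nash equilibrium $x^*$. Under ATP with $p=F(x)$ and positive initial gains, $x(t)\to x^*$.
\end{proposition}

\begin{proof}
The function $g(x)=F(x)^\top(x^*-x)$ is Lipschitz. For $x\ne x^*$, we have $g(x)>F(x^*)^\top(x^*-x)\ge0$. By \eqref{eq:storage}, $\int_0^\infty g(x(t))\,dt<\infty$. Since $\dot x$ is bounded, Barbalat's lemma gives $g(x(t))\to0$. Compactness of $\Delta_n$ then gives $x(t)\to x^*$.
\end{proof}

With positive gains, ATP is also EI-passive. Indeed, at an equilibrium $x^*$ is a best response to $p^*$, so $\langle p-p^*,x-x^*\rangle_T\ge\langle p,x-x^*\rangle_T$, as in \cite[Proposition 2]{aps}. By Theorem \ref{thm:lower}, ATP is not incrementally passive. Thus $\delta$-passivity and EI-passivity together do not imply incremental passivity, even for models with finite regret.

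\begin{tcolorbox}
\textbf{Worst-case regret for payoffs in $[0,1]^n$, $n$ fixed}
\begin{itemize}
\item $L$-regular and incrementally passive: the optimum at horizon $T$ is of order $(T/L)^{1/3}$, up to a factor $\log^{2/3}(LT^2)$, for large $LT^2$.
\item Lipschitz model with bounded incremental storage: linear.
\item Lipschitz model, $\delta$-passive and forgetful: linear.
\item Lipschitz model, $\delta$-passive and EI-passive: can be finite.
\end{itemize}
\end{tcolorbox}

\section{CONCLUSIONS}
For bounded payoffs and learners without feedthrough, incremental passivity and $\delta$-passivity have different costs in regret. A regular learner that is incrementally passive must accept regret of order $T^{1/3}$, up to a logarithm, so no Lipschitz model of any order retains all the properties of DP. In contrast, a Lipschitz model can be $\delta$-passive and have finite regret, although it must then keep a memory that constant payoffs do not erase.

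Theorems \ref{thm:lower} and \ref{thm:upper} leave a gap of $\log^{2/3}T$ and do not determine the dependence on $n$. We have also not settled whether ATP has an analogue that needs no prior bound on the payoffs.

\end{document}
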